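# A short proof of the Fyodorov–Tublin formula for the stationary points of a random least-square problem on the sphere

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fyodorov and Tublin computed the exact mean number of stationary points of the loss $\frac12\|Ax-b\|^2$ on a sphere, for Gaussian $A$ and $b$. We give a short proof of their result for all matrix sizes they consider and all noise levels. The stationary points are those of a Gaussian function on a product of two spheres, whose gradient and Hessian involve disjoint sets of entries of $A$ and $b$. The noise therefore enters the Kac–Rice formula only through a constant and the law of two scalars. Comparison with zero noise, where the stationary points are eigenvectors, then produces the Wishart eigenvalue density without any matrix integral. We also express the count of negative Lagrange multipliers as a single $F$-distribution probability, and include short proofs of the compatibility threshold and of the limiting minimal loss.

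## 1. Introduction

This paper concerns the stationary points of the loss function

$$H(x)=\tfrac12\|Ax-b\|^2,\qquad x\in\mathbb R^N,\quad \|x\|^2=N, \tag{1}$$

where $A$ is an $M\times N$ matrix and $b\in\mathbb R^M$. These are the points of the sphere at which

$$A^T(Ax-b)=\lambda x \tag{2}$$

for a real Lagrange multiplier $\lambda$. Minimizing (1) is the oblique Procrustes problem of factor analysis, studied by Browne [3].

In the random version introduced by Fyodorov and Tublin [1, 2], all entries of $A$ and $b$ are independent centred Gaussians, of variances $1/N$ and $\sigma^2$ respectively. We write $\langle\cdot\rangle$ for expectation. Two questions arise:

- **i.** How many stationary points are there on average, and where do their multipliers lie?
- **ii.** How large is the minimal loss $\mathcal E_{\min}$ when $M$ and $N$ grow proportionally?

The main theorem of [1], announced in [2], answers the first question exactly for every $M>N$. Its proof adapts the random matrix approach to landscapes of [5, 6]. The Kac–Rice formula is written for the non-Gaussian system (2) and averaged over $b$, which puts the inverse of $W=A^TA$ in an exponent. The result is integrated against the Wishart matrix density by a Schur complement substitution. One then passes to eigenvalues, absorbs the Hessian determinant into a Vandermonde determinant, and collects the normalizing constants. Negative multipliers require, in addition, a Laguerre polynomial identity for chiral matrices. We know of no other derivation. The second question is treated in [1] by a self-averaging assumption and by replicas; see [4] for an exposition.

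Our proof needs neither the Wishart matrix density nor the joint law of its eigenvalues. It rests on two observations. First, introducing the direction of the residual $Ax-b$ as a second variable makes the problem Gaussian, with a gradient independent of the Hessian. Second, the only matrix average that remains does not depend on $\sigma$. For $\lambda>0$ it can therefore be cancelled against the case $\sigma=0$ instead of being computed.

Both devices have precedents. Lifting the norm of a Gaussian vector field to a scalar Gaussian field is standard for $\chi$-fields. The closest work is that of Marinucci and Stecconi [8], where a Wishart block also appears in the Hessian. Kac–Rice computations on a product of two spheres were made by Auffinger and Chen [9]. Relations between eigenvalue densities and mean absolute determinants appear in [10, 5], and Nicolaescu [11] evaluates a Mehta integral by applying Kac–Rice to a quadratic form whose stationary points are known in advance. Our contribution is to combine these ideas for the problem (1). No formula from those papers is used.

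The general tool we do use is the textbook Gaussian Kac–Rice formula. Let $L$ be a smooth function on a compact Riemannian manifold $X$ without boundary, depending linearly on a finite-dimensional Gaussian vector $\omega$. Suppose that $\nabla L(\theta)$ is nondegenerate, with density $\varphi_\theta$, at every $\theta\in X$. Then for every measurable $\Phi(\theta,\omega)\ge0$,

$$\Big\langle\sum_{\theta:\,\nabla L(\theta)=0}\Phi\Big\rangle=\int_X\varphi_\theta(0)\,\Big\langle\Phi\,|\det\nabla^2L(\theta)|\ \Big|\ \nabla L(\theta)=0\Big\rangle\,d\theta. \tag{3}$$

This is [7, Theorems 6.2 and 6.4, Proposition 6.5], read in local charts. The weights there are bounded and continuous, which suffices because both sides define measures in $(\theta,\omega)$.

## 2. Summary and discussion of the main results

Put

$$\nu=M-N,\qquad \tau=e^\delta=\sqrt{1+\sigma^2},\qquad K_\mu(y)=\frac12\int_{-\infty}^\infty e^{\mu t-y\cosh t}\,dt .$$

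Let $\rho_N$ be the mean eigenvalue density of $W$, normalized to total mass $N$.

**Theorem (Fyodorov–Tublin).** *Let $M\ge N\ge1$, $M\geq2$ and $\sigma>0$. The mean number of stationary points of (1) is $\int_0^\infty p(\lambda)\,d\lambda+\langle\mathcal N\rangle^-$. Here the mean density of positive multipliers is*

$$p(\lambda)=2\rho_N(\lambda)\sqrt{\frac{N\lambda}{\pi\sinh\delta}}\;e^{-\frac{M+N-1}{2}\delta+\frac{N\lambda}{2}\coth\delta}\,K_{\nu/2}\Big(\frac{N\lambda}{2\sinh\delta}\Big), \tag{4}$$

*and the mean number of negative multipliers is*

$$\langle\mathcal N\rangle^-=\frac{2\sqrt\pi\,(N-1)!\,(M-1)!}{\Gamma(\frac N2)\Gamma(\frac M2)}\,\frac{\sigma^{\nu-1}}{(1+\tau)^\nu(2\tau)^{N-1}}\sum_{k=0}^{N-1}\frac{(\tau-1)^{k+1}\,F_k}{(N-1-k)!\;\Gamma(\frac{\nu+3}2+k)}, \tag{5}$$

*where $F_k={}_2F_1\big(\nu+k+1,\frac{\nu+1}2;\frac{\nu+3}2+k;\frac{1-\tau}{1+\tau}\big)$.*

Since $\tau-1=\sigma^2/(1+\tau)$, these are exactly the formulas of [1], with $M=N$ now allowed. They are proved in Section 3.1, with one tabulated integral written out in the Appendix. The same proof refines (4) by Morse index: for stationary points of index $k$, replace $\rho_N$ by the probability density of the $(k+1)$-th smallest eigenvalue of $W$.

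The next two statements are not needed for the Theorem. They cover the conclusions about typical behaviour that [1] reaches through self-averaging or replicas. The first also gives a closed form for the sum (5).

**Proposition 1.** *Let $\sigma>0$ and*

$$P=\mathbb P\big(\sigma^2\chi^2_{\min(M,N)}>\chi^2_{|M-N|+1}\big),$$

*where the two chi-square variables are independent. If $M\ge N$, then $\langle\mathcal N\rangle^-=P$. If $M<N$, then $P$ is the probability that $Ax=b$ has no solution on the sphere.*

Let $M/N\to\alpha$ and apply the law of large numbers. For $\alpha>1$, the limit of $\langle\mathcal N\rangle^-$ is $0$ if $\sigma^2<\alpha-1$ and $1$ if $\sigma^2>\alpha-1$. The probability of compatibility tends to $1$ below, and to $0$ above, the threshold $\alpha_c=1/(1+\sigma^2)$.

**Proposition 2.** *Fix $\sigma>0$ and let $N\to\infty$ with $M/N\to\alpha\in(0,\infty)$. Then, in probability and in mean,*

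$$\mathcal E_{\min}/N\to\tfrac12\big(\tau\sqrt\alpha-1\big)_+^2 .$$

*If $\alpha>\alpha_c$, the multiplier of the minimizer tends in probability to $\lambda_*=(\sqrt\alpha-\tau)(\sqrt\alpha-\tau^{-1})$.*

### 2.1 Conclusions and perspectives

The proof explains the shape of (4). The factor $2\rho_N$ is the density of multipliers at zero noise, and the rest records how the noise changes the law of two scalars. The integration variable in the Bessel function also has a meaning: the loss at the stationary point is $H=\frac12N\lambda e^{\delta+t}$.

The bulk and edge asymptotics of the count, and the large deviation form of $p(\lambda)$, are obtained in [1] by inserting known asymptotics of $\rho_N$ into (4). That analysis is unaffected and we do not repeat it. We do not address the large deviation rate for $\mathcal E_{\min}$, which [1] states as a conjecture. Identity (9) below, which tracks the loss and the multiplier together, is a natural starting point for it.

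## 3. Derivation of the main results

Throughout, $G=\sqrt N A$, $u=x/\sqrt N$ and $\ell=N\lambda$. Thus $G$ has standard Gaussian entries, $u$ is a unit vector, and (2) becomes

$$G^T(Gu-b)=\ell u. \tag{6}$$

### 3.1 The mean number of stationary points

In the first two steps we allow $\sigma=0$.

**Step 1: a Gaussian function with the same stationary points.** On $S^{N-1}\times S^{M-1}$ define

$$L(u,v)=v^T(Gu-b).$$

A pair $(u,v)$ is stationary for $L$ exactly when

$$Gu-b=Rv,\qquad G^Tv=zu,\qquad\text{where } R=L(u,v),\quad z=v^TGu .$$

Almost surely $Gu-b$ vanishes nowhere on the sphere. For $\sigma>0$ this holds because $G(S^{N-1})$ is a null set in $\mathbb R^M$, and for $\sigma=0$ because $G$ is injective. Hence $(u,v)\mapsto u$ is a bijection from the stationary points of $L$ with $R>0$ to the solutions of (6). Its inverse sets $v=(Gu-b)/\|Gu-b\|$. Under this bijection,

$$\ell=Rz,\qquad H=R^2/2. \tag{7}$$

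**Step 2: the Kac–Rice formula.** Apply (3) to $L$ with the weight $\mathbf 1_{R>0}\,f(Rz,R^2/2)$, where $f\ge0$ is measurable. The law of $(G,b)$ is invariant under $(G,b)\mapsto(O_1GO_2^T,O_1b)$ for orthogonal $O_1,O_2$. The integrand in (3) is therefore constant, and we may evaluate it at $(u,v)=(e_1,e_1)$. Split off the first row and column:

$$G=\begin{pmatrix}z&g^T\\ h&C\end{pmatrix},\qquad b=\begin{pmatrix}b_1\\ b'\end{pmatrix},\qquad R=z-b_1 .$$

The coordinates $u=(\sqrt{1-\|\xi\|^2},\xi)$, $v=(\sqrt{1-\|\eta\|^2},\eta)$ are orthonormal at the origin. Up to terms of third order,

$$L=R+g^T\xi+(h-b')^T\eta-\tfrac z2\|\xi\|^2-\tfrac R2\|\eta\|^2+\eta^TC\xi. \tag{8}$$

The gradient $(g,h-b')$ is nondegenerate, with density $(2\pi)^{1-(M+N)/2}\tau^{1-M}$ at zero. It is independent of $(z,b_1,C)$, so the conditioning in (3) has no effect. For $R>0$, the Hessian satisfies

$$\left|\det\begin{pmatrix}-zI_{N-1}&C^T\\ C&-RI_{M-1}\end{pmatrix}\right|=R^{M-1}\big|\det(R^{-1}C^TC-zI)\big|=R^\nu\,\big|\det(C^TC-Rz\,I)\big| .$$

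Define

$$D(\ell)=\big\langle|\det(C^TC-\ell I)|\big\rangle,\qquad c=\frac{|S^{N-1}|\,|S^{M-1}|}{(2\pi)^{(M+N)/2-1}}=\frac{8\pi\,2^{-(M+N)/2}}{\Gamma(\frac N2)\Gamma(\frac M2)},$$

with $D=1$ if $N=1$. *Neither depends on $\sigma$.* Since $C$ is independent of $(z,R)$, formula (3) reads

$$\Big\langle\sum_{\text{stationary points of }H}f(\ell,H)\Big\rangle=c\,\tau^{1-M}\,\Big\langle\mathbf 1_{R>0}\,R^\nu\,D(Rz)\,f(Rz,R^2/2)\Big\rangle. \tag{9}$$

The average on the right is over the two scalars $z$ and $R=z-b_1$. We now take $f$ to depend on $\ell$ alone and read off the mean density $n_\sigma(\ell)$ of the multipliers, each counted once per stationary point.

**Step 3: comparison with zero noise.** For $\sigma>0$, the pair $(z,R)$ has density

$$\frac1{2\pi\sigma}\exp\Big(-\frac{z^2}2-\frac{(R-z)^2}{2\sigma^2}\Big)=\frac1{2\pi\sigma}\exp\Big(\frac{2Rz-R^2-\tau^2z^2}{2\sigma^2}\Big).$$

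Substitute $Rz=\ell$ and $R^2=\tau|\ell|e^t$. Then $\tau^2z^2=\tau|\ell|e^{-t}$ and $dz\,dR=\frac12\,d\ell\,dt$. By (9) there is no mass at $\ell=0$, and for either sign of $\ell$,

$$n_\sigma(\ell)=\frac{c\,\tau^{1-(M+N)/2}}{2\pi\sigma}\,D(\ell)\,|\ell|^{\nu/2}\,e^{\ell/\sigma^2}K_{\nu/2}\Big(\frac{\tau|\ell|}{\sigma^2}\Big). \tag{10}$$

For $\sigma=0$ we have $R=z$ and $\ell=z^2$, so (9) gives

$$n_0(\ell)=\frac{c}{2\sqrt{2\pi\ell}}\,D(\ell)\,\ell^{\nu/2}e^{-\ell/2},\qquad\ell>0. \tag{11}$$

Eliminating $cD(\ell)$ between (10) and (11), we find for $\ell>0$

$$n_\sigma(\ell)=n_0(\ell)\,\sqrt{\frac{2\ell}{\pi\sigma^2}}\;\tau^{1-(M+N)/2}\,e^{\ell(1/2+1/\sigma^2)}K_{\nu/2}\Big(\frac{\tau\ell}{\sigma^2}\Big). \tag{12}$$

When $b=0$, equation (2) is the eigenvalue problem for $W$. The eigenvalues are almost surely simple, and each gives two stationary points $\pm x$. Hence $Nn_0(N\lambda)=2\rho_N(\lambda)$, while $Nn_\sigma(N\lambda)=p(\lambda)$. Since $\sigma^2=2\tau\sinh\delta$ and $1+2/\sigma^2=\coth\delta$, equation (12) is (4).

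**Step 4: negative multipliers.** For $y>0$ the modulus in $D(-y)$ can be dropped, leaving a mean characteristic polynomial. This is well known (see [12]) and can be found directly. By the Cauchy–Binet formula, the coefficient of $y^{N-1-j}$ in $\det(C^TC+yI)$ is the sum of the squares of all $j\times j$ minors of $C$. There are $\binom{N-1}{j}\binom{M-1}{j}$ such minors. Each has mean square $j!$, because the $j!$ terms of its expansion are orthonormal. With $k=N-1-j$,

$$D(-y)=\sum_{k=0}^{N-1}\frac{(N-1)!\,(M-1)!}{(N-1-k)!\;k!\;(\nu+k)!}\,y^k. \tag{13}$$

Inserting (13) into (10) and integrating term by term gives (5); the integral is written out in the Appendix. This proves the Theorem. ∎

*The refinement by index.* At the stationary point of Step 2 we have $g=0$. The Hessian of $H$ in the variable $u$, which is the restriction of the form $G^TG-\ell I$ to $e_1^\perp$, therefore equals $C^TC-\ell I$. Counting only points of index $k$ inserts into $D(\ell)$ the indicator that this matrix has $k$ negative eigenvalues. The new $D$ is again independent of $\sigma$, so (12) still holds. At $\sigma=0$, the points of index $k$ are the two eigenvectors belonging to the $(k+1)$-th smallest eigenvalue.

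### 3.2 The two thresholds

We prove Proposition 1. Let $G^+$ be the pseudoinverse of $G$, which almost surely has full rank.

If $M\ge N$, the negative multipliers are the solutions $\ell<0$ of $\|(G^TG-\ell I)^{-1}G^Tb\|=1$. On $(-\infty,0]$ the left side increases strictly from $0$ to $\|G^+b\|$. So there is one negative multiplier if $\|G^+b\|>1$, and none otherwise.

If $M<N$, the solutions of $Gu=b$ form an affine space of positive dimension at distance $\|G^+b\|$ from the origin. It misses the unit sphere exactly when $\|G^+b\|>1$.

It remains to find the law of $\|G^+b\|$, which is the classical computation of Hotelling's $T^2$ distribution [13]. Put $m=\min(M,N)$, and let $Y=G$ if $M\ge N$ and $Y=G^T$ otherwise. By the singular value decomposition and the isotropy of $b$, the variable $\|G^+b\|^2$ has the law of $\sigma^2\zeta^T(Y^TY)^{-1}\zeta$, where $\zeta\in\mathbb R^m$ is standard Gaussian and independent of $Y$. By the orthogonal invariance of $Y$, we may replace $\zeta$ by $\|\zeta\|e_1$. Finally, $1/[(Y^TY)^{-1}]_{11}$ is the squared distance from the first column of $Y$ to the span of the other $m-1$ columns, and so has law $\chi^2_{|M-N|+1}$. Hence $\mathbb P(\|G^+b\|>1)=P$. ∎

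### 3.3 The minimal loss

We prove Proposition 2. The argument makes the self-averaging computation of [1] rigorous through Lagrangian duality, which Dembo and Zeitouni [14] used for the model of [6].

Put $\lambda_0=(\sqrt\alpha-1)_+^2$ and $q_0=\lambda_0^{-1/2}\in(0,\infty]$. The relation

$$\lambda=\frac\alpha{1+q}-\frac1q \tag{14}$$

is an increasing bijection from $q\in(0,q_0)$ to $\lambda\in(-\infty,\lambda_0)$. We use two classical facts, both valid in probability. For $\alpha>1$, the smallest eigenvalue of $W$ tends to $\lambda_0$ [16]; for $\alpha\le1$ we need only $W\ge0$. For each $\lambda<\lambda_0$, the Marchenko–Pastur theorem [15] then gives $N^{-1}\operatorname{Tr}(W-\lambda I)^{-1}\to q$.

For $\lambda$ below the spectrum of $W$, define the concave function

$$\psi_N(\lambda)=\frac1N\min_{x\in\mathbb R^N}\big[\|Ax-b\|^2-\lambda(\|x\|^2-N)\big]=\lambda+\frac1N\,b^T\big[I-A(W-\lambda I)^{-1}A^T\big]b .$$

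The minimum is attained only at $x_\lambda=(W-\lambda I)^{-1}A^Tb$, and $\psi_N'(\lambda)=1-\|x_\lambda\|^2/N$. At a critical point of $\psi_N$, the vector $x_\lambda$ therefore lies on the sphere and is the minimizer of $H$ there, with $2\mathcal E_{\min}/N=\psi_N(\lambda)$.

Fix $\lambda<\lambda_0$. With probability tending to one, the matrix in square brackets has bounded norm, and then the variance of $\psi_N(\lambda)$ given $A$ is $O(1/N)$. Averaging over $b$ and using (14), we obtain in probability

$$\psi_N(\lambda)\to\lambda+\sigma^2(\alpha-1-\lambda q)=\frac{\alpha\tau^2}{1+q}-\frac1q .$$

By concavity, the convergence is uniform on compact subsets of $(-\infty,\lambda_0)$.

Suppose $\tau\sqrt\alpha>1$. The limit has its unique maximum at $q=1/(\tau\sqrt\alpha-1)<q_0$. Its value there is $(\tau\sqrt\alpha-1)^2$, and (14) gives $\lambda=\lambda_*$. Thus, with probability tending to one, $\psi_N$ has a critical point in any given neighbourhood of $\lambda_*$. Both limits follow.

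Suppose $\tau\sqrt\alpha\le1$. Add independent equations until the limiting ratio is some $\alpha'>\alpha_c$. This can only increase $\mathcal E_{\min}$, and letting $\alpha'\downarrow\alpha_c$ shows that $\mathcal E_{\min}/N\to0$.

Convergence in mean follows because $0\le\mathcal E_{\min}/N\le H(\sqrt Ne_1)/N$. The last variable has law $\tau^2\chi^2_M/(2N)$ and is bounded in $L^2$. ∎

## 4. Appendix

### To Section 3.1

For $a,\beta>0$ and $s>\mu\ge0$, the Laplace transform [17, 6.621.3], also used in [1], is

$$\int_0^\infty y^{s-1}e^{-ay}K_\mu(\beta y)\,dy=\frac{\sqrt\pi\,(2\beta)^\mu}{(a+\beta)^{s+\mu}}\,\frac{\Gamma(s+\mu)\Gamma(s-\mu)}{\Gamma(s+\frac12)}\;{}_2F_1\Big(s+\mu,\mu+\tfrac12;s+\tfrac12;\frac{a-\beta}{a+\beta}\Big).$$

The $k$-th term of $\langle\mathcal N\rangle^-=\int_0^\infty n_\sigma(-y)\,dy$ requires $a=1/\sigma^2$, $\beta=\tau/\sigma^2$, $\mu=\nu/2$ and $s=\nu/2+k+1$. The integral then equals

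$$\sqrt\pi\,(2\tau)^{\nu/2}\Big(\frac\sigma{1+\tau}\Big)^{\nu}(\tau-1)^{k+1}\,\frac{(\nu+k)!\;k!}{\Gamma(\frac{\nu+3}2+k)}\,F_k .$$

The factor $(\nu+k)!\,k!$ cancels against (13). The constant in front of (10) is

$$\frac{2\,(2\tau)^{1-(M+N)/2}}{\sigma\,\Gamma(\frac N2)\Gamma(\frac M2)} .$$

Multiplying and summing over $k$ gives (5).
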